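# When Do Pruning and Training Commute? A Sketching Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sketching analysis of pruning at initialization applies a mask to a trained dense model. A lottery ticket is masked first and trained afterwards. We ask how many weights a linear model on $n$ examples must keep so that, trained in isolation, it follows dense gradient descent to relative error $\varepsilon$ for $T$ steps under every smooth convex loss. If the mask is applied after training, or the loss is quadratic, $O(n/\varepsilon^2)$ weights suffice for all $T$. In general, we prove that the worst-case answer is
$$\Theta\big(\min\{n\log T/\varepsilon^2,\ n^2\}\big).$$
For Gaussian data in dimension $d$, data-free masks are optimal up to constants as long as $\log T\le\varepsilon^2n/\log d$. For training to convergence they need $\Omega(\min\{d,n^3\})$ weights, although polynomially many still suffice.

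## 1 Introduction

Pruning at initialization selects a sparse model before any training takes place. The lottery ticket hypothesis [2] asserts that a well-chosen sparse model can then be trained on its own with no loss of accuracy. Experiments suggest more: winning tickets relearn the solution they were pruned from [3], and one ticket can serve several tasks [4].

Bar and Giryes [1] observed that a mask for a linear model is a sketch for matrix multiplication [5]. They bounded the error of applying a mask chosen at initialization to the weights reached by dense training. Their bound in the neural tangent kernel (NTK) regime does not depend on the training time. Their experiments use the opposite order: the mask is applied first, and the sparse model is trained.

In this work we ask whether the two orders cost the same number of weights. Since methods such as SynFlow [6] never see the task, we require one mask to work for all losses.

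For quadratic losses the two orders obey the same bound. For general convex losses they do not. Training amplifies a sketching error $\delta$ to $\delta\sqrt{\log T}$, and this factor is sharp. The discrepancy persists after training, since the two models converge to different minimizers. A ticket must therefore grow with the time for which it will be trained.

Our contributions are (i) matching upper and lower bounds on the amplification of sketching errors by gradient descent; (ii) a bound that is independent of time and polynomial in $n$; (iii) the worst-case size of a ticket, up to absolute constants; (iv) a range of training times in which data does not help pruning, and a range in which it does.

## 2 Related Work

Several pruning methods try to preserve training dynamics by preserving the tangent kernel [7], [8]. For linear models, the standard guarantee of this kind is spectral sparsification. Relative error $\delta$ is achieved with $O(n/\delta^2)$ weights [9], or with $O(n\log n/\delta^2)$ independent samples [10]. Krishnagopal [11] recently proved finite-time stability of training under spectral sparsification of graph networks. We determine the spectral accuracy that long training requires.

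Gradient descent on a smooth convex function is stable under changes of the initial point, while accelerated methods need not be [12]. A mask perturbs the *metric*, and its effect can be bounded by the length of the trajectory. Gradient trajectories are self-contracted [13], [14], which bounds their length by a quantity exponential in the dimension [13], [15], [16]. Gupta et al. [13] also obtained sharp length bounds for quadratics. Length alone does not decide our question: quadratic trajectories can be long and are nevertheless stable, and our time-free bound is polynomial. We know of no earlier lower bound on mask size that grows with the training time.

Our lower bound is inspired by Baillon's convex gradient flow that does not converge strongly [17], and by the realization of curves as convex gradient flows [18]. We must realize two diverging curves, in two metrics, with one function. The curves are screw lines in the sense of von Neumann and Schoenberg [19]. The upper bounds use a discrete form of a classical energy estimate [20], Young's point-removal argument [21], and a determinant argument in the spirit of the eluder dimension [22].

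## 3 Sketching and Training in Isolation

**Notations.** The columns of $X\in\mathbb R^{d\times n}$ are the examples. We assume that $K=X^TX$ is invertible. A mask is a vector $m\in\mathbb R^d_{\ge0}$, its size is $\|m\|_0$, and $\odot$ is the entrywise product. We write $\|\cdot\|$ for the Euclidean and operator norms. Eigenvalues $\lambda_j$ and singular values $\sigma_j$ are in decreasing order. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letters $c,C$ denote positive absolute constants. Throughout, $0<\varepsilon\le1/500$, and $T\ge16$ is an integer or $\infty$.

**Problem statement.** We absorb the labels and the learning rate into a loss $\ell:\mathbb R^n\to\mathbb R$. It is *admissible* if $w\mapsto\ell(X^Tw)$ is convex, is $\frac12$-smooth, and has a minimizer. Let $R$ be the least norm of a minimizer. Starting from $w_0=v_0=0$, the dense and pruned models follow
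$$w_{t+1}=w_t-X\nabla\ell(X^Tw_t),\qquad v_{t+1}=v_t-X\nabla\ell\big(X^T(v_t\odot m)\big).$$
The second recursion is ordinary gradient descent on $\theta=\sqrt m\odot v$ for the model $X^T(\theta\odot\sqrt m)$. It therefore covers every way of selecting and rescaling features. We compare the normalized outputs
$$x_t=K^{-1/2}X^Tw_t,\qquad y_t=K^{-1/2}X^T(v_t\odot m).$$
For Gaussian data with $d\gg n$, the matrix $K$ is nearly scalar, so this is the output norm of [1] up to scale.

**Definition 3.1.** A mask is an *$(\varepsilon,T)$-ticket* for $X$ if $\|y_t-x_t\|\le\varepsilon R$ for every admissible loss and every $t\le T$.

**Connecting masks and preconditioners.** Put
$$K_m=X^T\operatorname{diag}(m)X,\qquad A=K^{-1/2}K_mK^{-1/2},\qquad\delta=\|A-I\|.$$
The matrix $K_m$ is the sketch of the product $X^TX$ defined by $m$, and $\delta$ is its relative error. With $f(z)=\ell(K^{1/2}z)$, the two runs become
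$$x_{t+1}=x_t-\nabla f(x_t),\qquad y_{t+1}=y_t-A\nabla f(y_t),\qquad x_0=y_0=0.\tag{1}$$
Since $XK^{-1/2}$ has orthonormal columns, admissible losses correspond exactly to convex $\frac12$-smooth functions $f$ with a minimizer. The least norm of such a minimizer is $R$.

For a nonzero initialization $w^0$, we measure the weights from $w^0$. The mask then also creates the initial output error $e=X^T(w^0\odot m)-X^Tw^0$ studied in [1]. By Lemma A.1, it adds at most $2\|K^{-1/2}e\|$ to our upper bounds. Taking $X^T$ to be the Jacobian at initialization covers linearized networks.

## 4 Tracking Error of a Trained Ticket

All proofs appear in the appendix. We begin with the order of operations analyzed in [1].

**Lemma 4.1.** For every admissible loss and every $t$,
$$\|K^{-1/2}X^T(w_t\odot m)-x_t\|\le2\delta R.$$

For quadratic losses, reversing the order costs only a constant.

**Lemma 4.2.** If $\delta\le\frac12$ and the admissible loss is quadratic, then $\|y_t-x_t\|\le17\delta R$ for every $t$.

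For general losses we have two bounds. Let $\Gamma=\min\{\log\log T,\ n\log2n\}$.

**Theorem 4.3.** If $\delta\le\frac12$, then for every admissible loss and every $t\le T$,
$$\|y_t-x_t\|\le CR\min\big\{\delta\sqrt{\log T},\ \Gamma\sqrt{\delta n}\big\}.$$

The second bound shows that an inverse-polynomial sketching error is harmless forever. Our main construction shows that the growth in the first bound does occur.

**Theorem 4.4.** Let $N$ be an integer with $10\le N\le n/17$. Suppose that $\frac12I\preceq A\preceq2I$ and
$$\lambda_{17N}(A)\ge e^{1/N}\lambda_{n+1-17N}(A).$$
Then there is a convex $\frac14$-smooth $f$ with $R\le15$ for which the runs (1) satisfy
$$\|y_t-x_t\|\ge\tfrac1{10}\qquad\text{for all }t\ge e^{CN^2}.$$

In the construction, the dense run moves two points side by side along two copies of a helix. The helix has length $N$ and bounded diameter. The mask makes one point faster by a fraction of order $1/N$, and the loss lets the lag accumulate to a constant.

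Theorem 4.4 constrains the entire spectrum of a ticket.

**Theorem 4.5.** If $m$ is an $(\varepsilon,T)$-ticket, then $\delta\le2\varepsilon$, and there is $\kappa\in[\frac12,2]$ such that
$$\sigma_j(A-\kappa I)\le\frac{C\varepsilon}{\min\{j,\sqrt{\log T}\}}\qquad(1\le j\le n).$$

For example, let half the eigenvalues of $A$ be $1+\delta$ and half be $1-\delta$. The worst-case error is then at least $cR\min\{1,\delta n,\delta\sqrt{\log T}\}$. This matches Theorem 4.3 whenever $\sqrt{\log T}\le\min\{n,1/\delta\}$.

## 5 Ticket Size With and Without Data

### 5.1 Masks That Use the Data

By [9], for every $X$ and every $\delta_0\in(0,1)$ there is a mask of size at most $Cn/\delta_0^2$ with $\delta\le\delta_0$. Hence $O(n/\varepsilon^2)$ weights suffice in Lemmas 4.1 and 4.2, for all time. Tickets need more.

**Theorem 5.1.** Every $X$ has an $(\varepsilon,T)$-ticket of size at most
$$C\min\{n\log T/\varepsilon^2,\ n^2\}.$$
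For each $n\ge3$ there is an $X$ for which every $(\varepsilon,T)$-ticket has size at least
$$c\min\{n\log T/\varepsilon^2,\ n^2\}.$$

At fixed accuracy and $T=\infty$, exchanging pruning and training thus raises the worst-case size from $O(n)$ to $\Theta(n^2)$. This is, up to a constant, the cost of preserving the kernel exactly.

### 5.2 Data-Free Masks

We now take Gaussian data, as in [1].

**Theorem 5.2.** Let $X$ have i.i.d. centered Gaussian entries, with $n\ge C$ and $d\ge Cn$. Each of the following holds with probability at least $1-e^{-cn}$.

(a) Let $m$ equal $d/s$ on $s$ indices chosen independently of $X$, and zero elsewhere. Then $m$ is an $(\varepsilon,T)$-ticket if
$$s\ge C\min\{n\log T/\varepsilon^2,\ n^3\Gamma^4/\varepsilon^4\}.$$

(b) A mask chosen independently of $X$ is not an $(\varepsilon,T)$-ticket if its size is at most
$$c\min\{d,\ n\log T/\varepsilon^2,\ n^3/\varepsilon^2\}.$$

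(c) Every $(\varepsilon,T)$-ticket, however it is chosen, has size at least
$$c\min\{d,\ n\log T/\varepsilon^2,\ n^2/\log d\}.$$

Parts (a) and (c) support the thesis of [1] that the search for a mask can ignore the data. While $\log T\le\varepsilon^2n/\log d$, the data saves at most a constant factor.

Part (b) shows that this eventually fails. It applies to linear SynFlow and to the sampling algorithm of [1] run on surrogate random data. For $T=\infty$ and $d\ge n^3$, these need $\Omega(n^3)$ weights, whereas $O(n^2)$ suffice with the data.

## 6 Conclusion and Future Work

The order of pruning and training matters even in convex linear models. Training amplifies the error of a sketch by $\sqrt{\log T}$, and the worst-case ticket size grows like $\log T$ until it is cheaper to preserve the kernel exactly.

**Limitation.** Our lower bounds concern one mask serving all admissible losses, which is also the guarantee in Lemma 4.1. The hard loss depends on the mask and need not be a sum over examples. We do not determine the rate for the logistic loss, or for a loss fixed before a random mask is drawn. At fixed $\varepsilon$, our data-free bounds differ by a factor $\Gamma^4$ for very long training. For $T=\infty$ and large $d$, they place the answer between $n^3$ and $n^7\log^4n$. Closing this gap, and treating networks beyond their linearization, remain open.

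## References

[1] N. Bar and R. Giryes, "Pruning at initialization – a sketching perspective," arXiv:2305.17559.

[2] J. Frankle and M. Carbin, "The lottery ticket hypothesis: Finding sparse, trainable neural networks," ICLR, 2019.

[3] U. Evci, Y. Ioannou, C. Keskin and Y. Dauphin, "Gradient flow in sparse neural networks and how lottery tickets win," AAAI, 2022.

[4] A. Morcos, H. Yu, M. Paganini and Y. Tian, "One ticket to win them all," NeurIPS, 2019.

[5] P. Drineas, R. Kannan and M. Mahoney, "Fast Monte Carlo algorithms for matrices I," SIAM J. Comput., 2006.

[6] H. Tanaka, D. Kunin, D. Yamins and S. Ganguli, "Pruning neural networks without any data by iteratively conserving synaptic flow," NeurIPS, 2020.

[7] T. Liu and F. Zenke, "Finding trainable sparse networks through neural tangent transfer," ICML, 2020.

[8] Y. Wang, D. Li and R. Sun, "NTK-SAP: Improving neural network pruning by aligning training dynamics," ICLR, 2023.

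[9] J. Batson, D. Spielman and N. Srivastava, "Twice-Ramanujan sparsifiers," SIAM J. Comput., 2012.

[10] D. Spielman and N. Srivastava, "Graph sparsification by effective resistances," SIAM J. Comput., 2011.

[11] S. Krishnagopal, "Spectral graph sparsification preserves representation geometry in graph neural networks," arXiv:2605.01136.

[12] A. Attia and T. Koren, "Algorithmic instabilities of accelerated gradient descent," NeurIPS, 2021.

[13] C. Gupta, S. Balakrishnan and A. Ramdas, "Path length bounds for gradient descent and flow," JMLR, 2021.

[14] A. Böhm and A. Daniilidis, "Ubiquitous algorithms in convex optimization generate self-contracted sequences," arXiv:2003.04201.

[15] P. Manselli and C. Pucci, "Maximum length of steepest descent curves for quasi-convex functions," Geom. Dedicata, 1991.

[16] A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant, "Rectifiability of self-contracted curves in the Euclidean space and applications," J. Geom. Anal., 2015.

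[17] J.-B. Baillon, "Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$," J. Funct. Anal., 1978.

[18] E. Durand-Cartagena and A. Lemenant, "Self-contracted curves are gradient flows of convex functions," Proc. AMS, 2019.

[19] J. von Neumann and I. Schoenberg, "Fourier integrals and metric geometry," Trans. AMS, 1941.

[20] H. Brézis, *Opérateurs maximaux monotones*, North-Holland, 1973.

[21] L. C. Young, "An inequality of the Hölder type, connected with Stieltjes integration," Acta Math., 1936.

[22] D. Russo and B. Van Roy, "Eluder dimension and the sample complexity of optimistic exploration," NeurIPS, 2013.

[23] K. Davidson and S. Szarek, "Local operator theory, random matrices and Banach spaces," *Handbook of the Geometry of Banach Spaces*, 2001.

## Appendix A: Useful Lemmas and Proofs

We first prove four auxiliary lemmas. For $\frac12I\preceq A\preceq2I$, write $|z|=\|A^{-1/2}z\|$, which is within a factor $\sqrt2$ of $\|z\|$. A sequence $(z_t)$ is *self-contracted* if, for every $u$, the distance from $z_t$ to $z_u$ is nonincreasing in $t\le u$.

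**Lemma A.1.** Let $f$ be convex and $\frac12$-smooth with a minimizer, and let $\frac12I\preceq A\preceq2I$. In the norm $|\cdot|$, the map $z\mapsto z-A\nabla f(z)$ is nonexpansive and $(y_t)$ is self-contracted. Moreover, $\|y_t\|\le3R$, and the steps $\xi_t=y_{t+1}-y_t$ satisfy
$$\sum_{t\ge0}(t+1)\|\xi_t\|^2\le5R^2.\tag{2}$$
Taking $A=I$ gives the same statements for $(x_t)$, with $\|x_t\|\le2R$.

*Proof.* In the norm $|\cdot|$, the recursion is gradient descent with step one on a convex $1$-smooth function. Nonexpansiveness is standard, as is the inequality [14, Lemma 3.5]
$$|y_{t+1}-z|^2\le|y_t-z|^2-2\big(f(y_{t+1})-f(z)\big)\qquad(z\in\mathbb R^n).$$
Taking $z=y_t$ gives $\|\xi_t\|^2\le4(f(y_t)-f(y_{t+1}))$. Taking $z=y_u$ with $u>t$ then gives self-contraction.

Now take a minimizer $z$ with $\|z\|=R$. The inequality gives the bounds on the iterates and $\sum_{t\ge1}(f(y_t)-f(z))\le R^2$. Smoothness gives $f(y_0)-f(z)\le R^2/4$. The sum in (2) equals $\sum_{t\ge0}\sum_{k\ge t}\|\xi_k\|^2$, which is at most $4\sum_{t\ge0}(f(y_t)-f(z))\le5R^2$. ∎

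**Lemma A.2.** Let $z_0,\dots,z_k\in\mathbb R^n$ be self-contracted, with diameter at most $1$.

(a) For $0<\rho\le1$, at most $Cn\rho^{-2}\log(2/\rho)$ steps have length at least $\rho$.

(b) The total length is at most $e^{Cn\log2n}$.

*Proof.* Let $r=n+1$ and assume $z_0=0$.

(a) Define
$$M_{tu}=\|z_{t-1}-z_u\|^2-\|z_t-z_u\|^2=\Big\langle\big(2(z_t-z_{t-1}),\ \|z_{t-1}\|^2-\|z_t\|^2\big),\ (z_u,1)\Big\rangle.$$
The two vectors have norms at most $\sqrt5$ and $\sqrt2$. Hence every $q\times q$ submatrix has rank at most $r$ and nuclear norm at most $\sqrt{10}\,q$. Also $M_{uu}=\|z_u-z_{u-1}\|^2$. For $t\le u$ the entries are nonnegative, and $\sum_{t\le u}M_{tu}\le1$.

Color the steps of length at least $\rho$ in increasing order, using $\lceil4/\rho^2\rceil$ colors. Give $u$ a color whose earlier members contribute at most $\rho^2/4$ to column $u$. Consider a color class of size $q\ge2r$. Write its principal submatrix as $L+U$, with $L$ lower triangular and $U$ strictly upper triangular.

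Then $\det L\ge\rho^{2q}$. The nuclear norm of $U$ is at most the sum of its entries, hence at most $q\rho^2/4$. So the first $r$ singular values of $L$ sum to at most $4q$. Since $\sigma_{r+j}(L)\le\sigma_j(U)$, the others have average at most $\rho^2/2$. The arithmetic–geometric mean inequality gives
$$\rho^{2q}\le(4q/r)^r(\rho^2/2)^{q-r}.$$
Thus $2^{q/r}\le8(q/r)\rho^{-2}$, and every class has size at most $Cr\log(2/\rho)$.

(b) This is the argument of [15], [16], in discrete form. Suppose $z_{t+1}\ne z_t$. By self-contraction, the vectors $z_u-z_t$ for $u>t$ have nonnegative pairwise inner products and norms at least $\|z_{t+1}-z_t\|/2$. Normalize them. By Carathéodory's theorem, the least-norm point of their convex hull has norm at least $r^{-1/2}$. Its direction has inner product at least $r^{-1/2}$ with each normalized vector.

Round this direction to a point $\eta$ of a fixed $\frac12r^{-1/2}$-net of the sphere, of size at most $(1+4\sqrt r)^n$. Then
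$$\langle\eta,z_u-z_t\rangle\ge\frac{\|z_{t+1}-z_t\|}{4\sqrt r}\qquad(u>t).$$
By telescoping, the steps assigned to one $\eta$ have total length at most $4\sqrt r$. ∎

**Lemma A.3.** For each integer $N\ge10$ there are a unit-speed curve $\gamma:\mathbb R\to\mathbb R^{8N+3}$ and a smooth odd function $\psi$ such that
$$\langle\gamma'(\tau),\gamma(\tau+h)-\gamma(\tau)\rangle=\psi(h),\qquad\|\gamma(\tau+h)-\gamma(\tau)\|^2=2\int_0^h\psi,$$
and:

(i) $|\psi'|\le1$, $|\psi''|\le1$ and $\psi'(h)\ge1-h^2/2$;

(ii) $\psi(h)\ge5h/6$ on $[0,1]$, and $\psi(h)\ge1/(2N)$ on $[1,2N]$;

(iii) $\int_0^N\psi\le53$.

*Proof.* Let $M=4N+1$ and $D(u)=\frac1{2N+1}\sum_{|j|\le N}e^{iju}$. Set
$$\psi(h)=\Big(1-\frac1N\Big)M\sin(h/M)\,D(h/M)^4+\frac1N\int_0^hD(u/M)^2\,du.$$
The Fourier coefficients $a_j$ of $D^4$ form a convolution of symmetric unimodal sequences, so they are nonincreasing in $|j|$. Hence
$$\sin u\,D(u)^4=\sum_{j=1}^M(a_{j-1}-a_{j+1})\sin ju$$
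has nonnegative coefficients. The cosine coefficients of $D^2$ are also nonnegative. Therefore $\psi'(h)=\sum_{j=0}^Mb_j\cos(jh/M)$, with $b_j\ge0$ and $\sum_jb_j=\psi'(0)=1$. This proves (i).

Let $\gamma'(\tau)$ have the coordinates $\sqrt{b_0}$, $\sqrt{b_j}\cos(j\tau/M)$ and $\sqrt{b_j}\sin(j\tau/M)$, for $1\le j\le M$. Then $\langle\gamma'(\tau),\gamma'(\tau+h)\rangle=\psi'(h)$. Integration gives the two identities.

The first part of (ii) follows from (i). On $[1,2N]$ the first term of $\psi$ is nonnegative. The second is at least $5/(6N)$, because $D(u/M)^2\ge1-u^2/2$.

Finally, $|D(h/M)|\le\min\{1,2\pi/h\}$ on $(0,N]$. The two terms of $\psi$ thus contribute at most $4\pi^2$ and $4\pi$ to (iii). ∎

**Lemma A.4.** Let $F$ be convex and $G$-Lipschitz, and let $\alpha>0$. There is a convex $\frac14$-smooth $f$, with the same minimizers as $F$, with the following property. Suppose $\frac12I\preceq A\preceq2I$, $z_{k+1}=z_k-A\nabla f(z_k)$, and a Lipschitz curve $p$ satisfies $\dot p\in-A\,\partial F(p)$ almost everywhere. Then, for $t=k\alpha/4$,
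$$|z_k-p(t)|^2\le|z_0-p(0)|^2+6\alpha G^2t.$$

*Proof.* Take $f=\frac\alpha4F_\alpha$, where $F_\alpha(z)=\min_u\{F(u)+\|z-u\|^2/(2\alpha)\}$ is the Moreau envelope. The envelope is convex and $1/\alpha$-smooth, and it has the same minimizers as $F$. Its gradient $g=\nabla F_\alpha(z_k)$ lies in $\partial F(z_k-\alpha g)$.

Interpolate the iterates linearly with time step $\alpha/4$. On the $k$th interval, $\dot z=-Ag$ and $\|z-(z_k-\alpha g)\|\le\frac32\alpha G$. Write $\dot p=-Ag'$ with $g'\in\partial F(p)$. Monotonicity of $\partial F$ gives
$$\frac d{dt}|z-p|^2=-2\langle g-g',z-p\rangle\le6\alpha G^2.\qquad∎$$

### A.1 Proof of Lemmas 4.1 and 4.2

The weights $w_t$ lie in the column space of $X$, so $w_t=XK^{-1/2}x_t$. The error in Lemma 4.1 is therefore $\|(A-I)x_t\|\le2\delta R$.

For $\delta\le\frac12$, put $E=I-A^{-1}$, so that $\|E\|\le2\delta$. Let $\Delta_t=y_t-x_t$ and $\Phi(z)=z-\nabla f(z)$. By (1),
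$$\Delta_{t+1}=\Phi(y_t)-\Phi(x_t)+E\xi_t.\tag{3}$$
If $f$ is quadratic, put $W=I-\nabla^2f$, so $0\preceq W\preceq I$. Then $\Delta_t=\sum_{k<t}W^{t-1-k}E\xi_k$.

Let $r=\lfloor t/2\rfloor$. By (2) and Cauchy–Schwarz, the terms with $k\ge r$ contribute at most $\sqrt5R\|E\|$. Summation by parts turns the remaining terms into
$$W^{t-r}Ey_r+\sum_{k=1}^{r-1}(W^{t-k}-W^{t-k-1})Ey_k.$$
Since $\|W^j-W^{j-1}\|\le1/j$, this has norm at most $6R\|E\|$. The total is at most $17\delta R$. ∎

### A.2 Proof of Theorem 4.3

By (3), nonexpansiveness and (2),
$$\|\Delta_t\|\le2\delta\sum_{k<t}\|\xi_k\|\le2\delta R\sqrt{5(1+\log T)}.$$
This is the first bound.

For the second, square the inequality $\|\Delta_{k+1}-E\xi_k\|\le\|\Delta_k\|$ and sum over $k$. This gives
$$\|\Delta_t\|^2\le2\sum_{k<t}\langle\Delta_{k+1},E\xi_k\rangle.\tag{4}$$
For a partition $0=t_0<\dots<t_k=t$, let
$$S=\sum_{i=1}^k\langle\Delta_{t_i},E(y_{t_i}-y_{t_{i-1}})\rangle.$$
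The finest partition gives the sum in (4). The trivial partition gives $|S|\le C\delta R^2$. We pass from one to the other by deleting points.

Let $\omega_i$ be the larger of the norms of the increments of $x$ and $y$ over $[t_{i-1},t_i]$. Deleting an interior point $t_i$ changes $S$ by
$$\big|\langle\Delta_{t_{i+1}}-\Delta_{t_i},E(y_{t_i}-y_{t_{i-1}})\rangle\big|\le4\delta\,\omega_i\omega_{i+1}.$$
With $k\ge2$ intervals, there are two ways to choose $i$.

First, subsequences of self-contracted sequences are self-contracted. Apply Lemma A.2(a) to both subsequences, each in its own Euclidean norm and scaled by $1/(CR)$. Take $\rho^2=C'n\log(2k)/k$ with $C'$ large. Then fewer than $(k-1)/2$ intervals have $\omega_i>C\rho R$. If $\rho>1$, this holds by boundedness. Each interval touches at most two interior points, so some $i$ satisfies
$$\omega_i\omega_{i+1}\le CR^2n\log(2k)/k.$$

Second, let $\Lambda\ge2$ be such that the two runs have total length at most $\Lambda R$ up to time $t$. By averaging, some $i$ satisfies $\omega_i\omega_{i+1}\le CR^2\Lambda^2/k^2$.

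Use the second choice while $k>\Lambda^2$, and the first afterwards. Then
$$\|\Delta_t\|^2\le C\delta R^2\Big(1+\sum_{k>\Lambda^2}\frac{\Lambda^2}{k^2}+\sum_{k\le\Lambda^2}\frac{n\log2k}k\Big)\le C\delta nR^2\log^2\Lambda.$$
By (2) and Lemma A.2(b), we may take $\log\Lambda\le C\Gamma$. ∎

### A.3 Proof of Theorem 4.4

Set
$$q=8N+3,\qquad\zeta=\frac1{10N},\qquad\mu=\frac1{3000N},\qquad\beta=300N.$$

**A subspace.** Let $a=1/\lambda_{17N}(A)$. Since $2q\le17N$, the matrix $A^{-1}$ has at least $2q$ eigenvalues that are at most $a$, and at least $2q$ that are at least $ae^{1/N}$. Pair the corresponding eigenvectors into $2q$ mutually orthogonal invariant planes. On the unit circle of each plane, $\langle A^{-1}z,z\rangle$ takes every value in $[a,ae^{1/N}]$.

We have $(\frac{1+\zeta}{1-\zeta})^2\le e^{1/N}$. Choosing one unit vector in each plane therefore gives a subspace $V$, identified isometrically with $\mathbb R^q\oplus\mathbb R^q$, on which
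$$\langle A^{-1}z,z\rangle=\kappa_0\Big(\frac{1-\zeta}{1+\zeta}\|z_1\|^2+\frac{1+\zeta}{1-\zeta}\|z_2\|^2\Big)\tag{5}$$
for some $\kappa_0>0$.

**Two curves.** Take $\gamma$ from Lemma A.3. For $\tau\in[0,N]$, let $\theta(\tau)=0.01+\zeta\tau\in[0.01,0.11]$. Define curves in $V$ by
$$P(\tau)=\big(\gamma(\tau),\gamma(\tau)\big),\qquad Q(\tau)=\big(\gamma(\tau+\mu+\theta(\tau)),\ \gamma(\tau+\mu-\theta(\tau))\big).$$
By Lemma A.3, $\|Q-P\|^2$ lies between $\frac53(\theta^2+\mu^2)$ and $2(\theta^2+\mu^2)$. Together with (iii), this gives
$$\|Q(0)-P(0)\|\le0.015,\qquad\|Q(N)-P(N)\|\ge0.14,\qquad\|P(N)-P(0)\|\le15.\tag{6}$$
Let $A_P=I$ and $A_Q=A$. For $p\in\{P,Q\}$, define
$$\nu_p=\frac{A_p^{-1}p'}{\langle A_p^{-1}p',p'\rangle}\in\mathbb R^n.$$
The denominator is a constant that is at most $5$, and $\|\nu_p\|\le3$.

**The interpolation inequality.** We claim that for $p,\tilde p\in\{P,Q\}$ and $\tau,\tau+h\in[0,N]$,
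$$\langle\nu_p(\tau),\tilde p(\tau+h)-p(\tau)\rangle\ge\chi(h):=\frac{1-e^{-\beta h}}\beta.\tag{7}$$
Both points lie in $V$. By (5), the left side is the following function $g(h)$.

| $(p,\tilde p)$ | $g(h)$ |
|---|---|
| $(P,P)$ | $\psi(h)$ |
| $(Q,Q)$ | $\dfrac{\psi((1+\zeta)h)}{2(1+\zeta)}+\dfrac{\psi((1-\zeta)h)}{2(1-\zeta)}$ |
| $(P,Q)$ | $\dfrac{\psi(h+\mu+\theta)}2+\dfrac{\psi(h+\mu-\theta)}2$ |
| $(Q,P)$ | $\dfrac{\psi(h-\mu-\theta)}{2(1+\zeta)}+\dfrac{\psi(h-\mu+\theta)}{2(1-\zeta)}$ |

Here $\theta=\theta(\tau+h)$ in the third row and $\theta=\theta(\tau)$ in the fourth. We treat $\theta\in[0.01,0.11]$ as a fixed parameter and prove $g\ge\chi$ for all $h\le N$.

In all rows $|g''|\le2$. For $0\le h\le\frac14$, the arguments of $\psi$ lie in $[-\frac12,\frac12]$, so $\frac78\le g'(h)\le\frac98$.

In the first two rows, $g(0)=0$ and $g'(0)=1$. In the third, oddness gives $g(0)\ge\frac78\mu$. In the fourth,
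$$g(0)=\frac{(1+\zeta)\psi(\theta-\mu)-(1-\zeta)\psi(\theta+\mu)}{2(1-\zeta^2)}\ge\frac{\zeta\psi(\theta)-\mu}{1-\zeta^2}\ge\frac\zeta{120}-\mu=\frac32\mu.$$
Since $1/(16\beta)=\frac58\mu$, every row satisfies
$$g(0)\ge4\big(g'(0)-1\big)^2/\beta.\tag{8}$$
We now check three ranges.

- For $h\le2/\beta$, we have $(g-\chi)''\ge\beta e^{-2}-2\ge\beta/8$. Hence $g(h)-\chi(h)\ge g(0)+(g'(0)-1)h+\beta h^2/16$, which is nonnegative by (8).
- For $2/\beta\le h\le\frac14$, we have $g(h)\ge\frac78h\ge1/\beta\ge\chi(h)$.
- For $\frac14\le h\le N$, the arguments of $\psi$ lie in $[0.12,2N]$, and the coefficients sum to at least $1$. By Lemma A.3(ii), $g(h)\ge1/(2N)\ge\chi(h)$.

This proves (7).

**One loss for both curves.** Define
$$F(z)=\max\Big\{e^{-\beta N},\ \max_{p\in\{P,Q\},\ \tau\in[0,N]}e^{-\beta\tau}\big(1-\beta\langle\nu_p(\tau),z-p(\tau)\rangle\big)\Big\}.$$
This function is convex and $G$-Lipschitz with $G=3\beta$. By (7), every affine piece is at most $e^{-\beta\tau}$ at $p(\tau)$. The piece indexed by $(p,\tau)$ attains this value. Therefore
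$$-\beta e^{-\beta\tau}\nu_p(\tau)\in\partial F(p(\tau)),$$
and both $P(N)$ and $Q(N)$ minimize $F$.

Traverse $p$ with $\dot\tau=\beta e^{-\beta\tau}/\langle A_p^{-1}p',p'\rangle$, and stop at $\tau=N$. The resulting curve solves $\dot p\in-A_p\,\partial F(p)$. It stops before time $t_*=e^{\beta N}$.

**Discretization.** Translate so that $P(0)=0$. Let $k_0=\lceil10^8G^2t_*^2\rceil\le e^{CN^2}$. Take $f$ from Lemma A.4 with $\alpha=4t_*/k_0$, so that $6\alpha G^2t_*\le10^{-6}$. The runs (1) then satisfy
$$\|x_{k_0}-P(N)\|\le10^{-3},\qquad|y_{k_0}-Q(N)|\le|Q(0)|+10^{-3}.$$
The two endpoints are fixed points of the nonexpansive updates, so these inequalities persist for all $t\ge k_0$. By (6), $R\le15$ and
$$\|y_t-x_t\|\ge0.14-10^{-3}-\big(2\cdot0.015+\sqrt2\cdot10^{-3}\big)>0.1.\qquad∎$$

### A.4 Proof of Theorem 4.5

One step on $f(z)=\frac14\|z-z^\star\|^2$ gives $\frac12\|(A-I)z^\star\|\le\varepsilon\|z^\star\|$ for every $z^\star$. Thus $\delta\le2\varepsilon$. Let $k=\lfloor1/(500\varepsilon)\rfloor\ge1/(1000\varepsilon)$. Then $\frac12I\preceq A^j\preceq2I$ for $0\le j\le k$.

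Let $f$ be convex and $\frac14$-smooth with $R\le15$. For $j<k$, the function $z\mapsto f(A^{j/2}z)$ is admissible and has a minimizer of norm at most $15\sqrt2$. Multiplication by $A^{j/2}$ maps its two runs (1) to the runs on $f$ with preconditioners $A^j$ and $A^{j+1}$. By the ticket property, these stay within $30\varepsilon$ of each other up to time $T$. Summing over $j$, the runs with preconditioners $I$ and $A^k$ stay within $30k\varepsilon<\frac1{10}$.

Hence $A^k$ violates the eigenvalue hypothesis of Theorem 4.4 whenever $10\le N\le n/17$ and $e^{CN^2}\le T$. For these $N$,
$$\lambda_{17N}(A)<e^{1/(kN)}\lambda_{n+1-17N}(A).$$
Given $j\le\lceil n/2\rceil$, take $N=\lfloor\min\{j/17,c\sqrt{\log T}\}\rfloor$. If $N<10$, use $\delta\le2\varepsilon$ instead. In both cases,
$$\lambda_j(A)-\lambda_{n+1-j}(A)\le C\varepsilon/\min\{j,\sqrt{\log T}\}.$$
Let $\kappa=\lambda_{\lceil n/2\rceil}(A)$. All but at most $2j-2$ eigenvalues lie within this distance of $\kappa$. This bounds $\sigma_{2j-1}(A-\kappa I)$, and monotonicity handles the even indices. ∎

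### A.5 Proof of Theorem 5.1

The sparsifier of [9] with $\delta_0=c\varepsilon/\sqrt{\log T}$ is a ticket by Theorem 4.3. Also, $K$ is a sum of $d$ symmetric rank-one matrices. By the conic Carathéodory theorem, some mask of size at most $n(n+1)/2$ has $K_m=K$. This proves the upper bound.

For the lower bound, let the rows of $X$ be $e_i+e_j$ for $i<j$. Then $d=\binom n2$, $K=(n-2)I+\mathbf 1\mathbf 1^T$, and $\|K\|\le2n$. Let $m$ be a ticket of size $s$. If $s>d/8$ we are done, so assume $s\le d/8$.

Taking traces in $K_m\succeq K/2$ gives $\sum m_{ij}\ge d/2$. Take $\kappa$ from Theorem 4.5. The off-diagonal entries of $K_m-\kappa K$ are $m_{ij}-\kappa$, and their sum over the support of $m$ is at least $d/2-2s\ge d/4$. By Cauchy–Schwarz and Theorem 4.5,
$$\frac{d^2}{16s}\le\|K_m-\kappa K\|_F^2\le4n^2\sum_{j=1}^n\sigma_j(A-\kappa I)^2\le Cn^2\varepsilon^2\Big(1+\frac n{\log T}\Big).$$
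Hence $s\ge c\min\{n^2,n\log T\}/\varepsilon^2$. ∎

### A.6 Proof of Theorem 5.2

Scaling $X$ does not change $A$, so take standard Gaussian entries. We use two facts [23]. An $a\times b$ standard Gaussian matrix with $a\ge b$ satisfies
$$\sqrt a-\sqrt b\le\mathbb E\sigma_b\le\mathbb E\sigma_1\le\sqrt a+\sqrt b.$$
A $1$-Lipschitz function of its entries deviates from its mean by $u$ in a given direction with probability at most $e^{-u^2/2}$. In particular, with probability at least $1-e^{-cn}$,
$$\|K-dI\|\le C\sqrt{dn}\le d/2.\tag{9}$$

**Part (a).** The same estimate for the selected rows gives $\|K_m-dI\|\le Cd\sqrt{n/s}$. Thus $\delta\le C\sqrt{n/s}$, and Theorem 4.3 applies.

**A small-ball estimate.** Let $s$ now denote the size bound in (b) or (c). A ticket has invertible $K_m$, so we may assume $s\ge n$. Put $k=\lfloor n/8\rfloor$. Let $B,B'$ be disjoint groups of $4k$ columns of $X$, and set $Z_m=B^T\operatorname{diag}(m)B'$.

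Call a mask with support $S$ *regular* if
$$B^T\operatorname{diag}(m)B\succeq\tfrac d4I\qquad\text{and}\qquad\|B_S\|_F^2\le8ks,$$
where $B_S$ consists of the rows indexed by $S$. Regularity does not depend on $B'$. We claim that, given $B$, every fixed regular mask satisfies
$$\Pr\big[\sigma_k(Z_m)<c_1d\sqrt{n/s}\ \big|\ B\big]\le e^{-c_1n^2}\tag{10}$$
for an absolute constant $c_1>0$.

The columns of $Z_m$ are independent Gaussians with covariance $\Sigma=B^T\operatorname{diag}(m)^2B$. At least $2k$ eigenvalues of $B_S^TB_S$ are at most $4s$. For a unit vector $z$ in the span of their eigenvectors, Cauchy–Schwarz gives
$$(d/4)^2\le(z^T\Sigma z)\,\|B_Sz\|^2\le4s\,z^T\Sigma z.$$
Thus $\lambda_{2k}(\Sigma)\ge d^2/(64s)$. Projecting onto the top $2k$ eigenvectors of $\Sigma$ gives $\sigma_k(Z_m)\ge\frac d{8\sqrt s}\sigma_k(H)$, where $H$ is a $2k\times4k$ standard Gaussian matrix.

The Frobenius distance from $H$ to the matrices of rank at most $k$ is $1$-Lipschitz. It lies between $\sqrt k\,\sigma_{2k}(H)$ and $\sqrt k\,\sigma_k(H)$, so its mean is at least $k/2$. Hence $\sigma_k(H)\ge\sqrt k/4$, except with probability $e^{-k^2/32}$. This proves (10).

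Next, suppose that (9) holds and $m$ is a ticket. Then $K_m\succeq K/2\succeq\frac d4I$, which gives the first regularity condition. The matrix $Z_m-\kappa B^TB'$ is a submatrix of $K^{1/2}(A-\kappa I)K^{1/2}$, and $B^TB'$ is a submatrix of $K-dI$. Theorem 4.5 therefore gives
$$\sigma_k(Z_m)\le Cd\Big(\frac\varepsilon{\min\{n,\sqrt{\log T}\}}+\sqrt{\frac nd}\Big)\le\frac{c_1}2d\sqrt{\frac ns},\tag{11}$$
provided the constant $c$ in the definition of $s$ is small enough.

**Part (b).** Condition on $m$. The variable $\|B_S\|_F^2$ is chi-squared with at most $4ks$ degrees of freedom. So the second regularity condition holds with probability at least $1-e^{-cn}$. The claim follows from (9), (10) and (11).

**Part (c).** Here $n\le s\le cn^2/\log d$, so $\log d\le cn$ with $c$ small. With probability at least $1-e^{-cn}$, every row of $B$ has squared norm in $[1,8k]$. On this event and (9), every ticket of size at most $s$ is regular, and its entries are at most $\|K_m\|\le3d$.

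Round the entries up to multiples of $1/d$. This preserves the support and regularity, and it changes $Z_m$ by at most $\|K\|/d\le2$ in norm. By (11), the rounded mask satisfies the event in (10). There are at most $e^{Cs\log d}\le e^{c_1n^2/2}$ possible rounded masks. A union bound over the regular ones, conditional on $B$, completes the proof. ∎
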